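# Sequential Stochastic Control Problems with Bounded Costs Are Nearly Static Reducible, but Not by Measurement Noise Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static reduction makes the measurements of a sequential stochastic control problem independent, provided that an absolute continuity condition holds. Hogeboom-Burr and Yüksel state that every such problem with a bounded continuous cost and convex action spaces is $\epsilon$-close in optimal cost to a static reducible one. We give a short pathwise proof, for finitely many decision makers with Euclidean measurements and actions. The cost need only be bounded, and continuous in the actions. Neither convexity nor continuity of the measurement kernels is used. We perturb the channels by adding small Gaussian noise to their outputs and moving the actions that enter them by an arbitrarily small amount. If the cost is also charged on the moved actions, a bounded measurable cost suffices, and every perturbed policy is realizable in the original model. The earlier paper asserts more, namely that noise alone is enough. A two-stage example shows that this assertion is false. We prove it when the kernels are also weakly continuous and the noise corrupts only what each decision maker sees.

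## 1. Introduction

A change of measure can remove the dependence of measurements on earlier decisions, at the price of a likelihood ratio in the cost. In continuous time this is done with Girsanov's theorem, as in the work of Fleming and Pardoux [5]. Borkar [2] used a discrete-time analogue for partially observed Markov decision processes. In team theory the method is Witsenhausen's static reduction [14], on which existence results [15] and finite approximations [10] have been built.

The method requires the conditional laws of each measurement to be dominated by one reference measure. Noiseless measurements typically violate this requirement. Hogeboom-Burr and Yüksel [6] asked whether a small perturbation can enforce it at little change in the optimal cost. Their main result [6, Theorem 3.5] says that every sequential problem with a bounded continuous cost and convex action spaces is within $\epsilon$, in optimal cost, of being static reducible. They deduce it from the claim

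$$\lim_{m\to\infty}J_m^*=J^*. \tag{1.1}$$

Here $J^*$ is the optimal cost, and $J_m^*$ is the optimal cost after Gaussian noise of variance $1/m$ is added to the measurements.

**The claim (1.1) is false under those hypotheses**, and no other garbling of the measurements repairs it (Proposition 3.4). So if the theorem is read as a statement about measurement noise alone, it cannot be proved at full strength. We prove the following instead.

- Theorem 3.5 proves near static reducibility for every problem covered by [6], and drops convexity. The perturbation of the channels is still arbitrarily small, but it includes an adjustment of the actions fed into them. A variant, with the cost charged on the adjusted actions, needs only a bounded measurable cost and gives exact realizability.
- Theorem 3.3 proves (1.1) for weakly continuous kernels and bounded costs continuous in the actions. This is [6, Theorem 3.4] without convexity, under a necessary convention on where the noise enters (Remark 3.1).

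The argument in [6] applies Lusin's theorem and Dugundji's extension theorem to the policies, applies both again to the kernels, and passes to the limit in iterated integrals. Our main proof applies Lusin's theorem only to the policies and uses no weak convergence. We arrange that, with high probability, the perturbed system follows a near-optimal trajectory *exactly*. The regularity of the kernels is then irrelevant.

Two lines of earlier work supply ingredients. The first concerns continuity of the optimal cost in the channel. Yüksel and Linder [16, Theorem 3.2] proved single-stage upper semicontinuity by applying Lusin's theorem to a policy; see [7] for static teams and games. We take this step from them and from [6]. The second is Blackwell's comparison of experiments [1]. As in [6], its elementary direction gives the lower bounds, because a decision maker can simulate noise on its own measurement. We know of no earlier correction or shorter proof of the result in [6].

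## 2. Sequential Problems in Witsenhausen's Intrinsic Model

We use the intrinsic model [13] in the functional form adopted in [6]. All spaces are standard Borel and all maps are Borel. Nature draws $\omega\sim P$. For $i=1,\dots,N$, decision maker (DM) $i$ observes and acts according to

$$y^i=\eta^i(\omega,u^1,\dots,u^{i-1})\in\mathbb R^{k_i},\qquad u^i=\gamma^i(y^i)\in\mathbb U^i\subset\mathbb R^{n_i}.$$

The cost depends on $\mathbf u=(u^1,\dots,u^N)$ and on a function $\omega_0$ of $\omega$. For a policy $\gamma=(\gamma^1,\dots,\gamma^N)$, put

$$J(\gamma)=E[c(\omega_0,\mathbf u)],\qquad J^*=\inf_\gamma J(\gamma).$$

**Throughout, $0\le c\le M$ for a constant $M>0$.**

A randomized policy has the form $u^i=\gamma^i(y^i,r^i)$, with seeds $r^i$ independent of each other and of $\omega$. Fixing the seeds gives an ordinary policy. Hence, by Fubini's theorem,

$$\text{every randomized policy has expected cost at least }J^*. \tag{2.1}$$

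We write $p^i(dy^i\mid\omega_0,h)$ for the kernel giving the law of $y^i$ conditional on $\omega_0$ and the history $h=(y^1,u^1,\dots,y^{i-1},u^{i-1})$.

### 2.1. Static reduction by a change of measure

As in [6], a problem is *static reducible* if there are probability measures $Q_i$ and functions $f_i$ such that

$$p^i(dy\mid\omega_0,h)=f_i(y,\omega_0,h)\,Q_i(dy),\qquad i=1,\dots,N. \tag{2.2}$$

In that case $J(\gamma)$ is the integral of $c\prod_i f_i$ against $P(d\omega_0)\prod_iQ_i(dy^i)$, a measure under which the measurements are independent and exogenous.

Suppose that each measurement is a function of $\omega$ and the earlier actions, plus a fresh independent Gaussian vector with density $\varphi_i$. Then (2.2) holds with

$$Q_i(dz)=\varphi_i(z)\,dz,\qquad f_i(z,\omega_0,h)=\int\frac{\varphi_i(z-y)}{\varphi_i(z)}\,\lambda^i(dy\mid\omega_0,h), \tag{2.3}$$

where $\lambda^i$ is the conditional law of the first summand. This applies to any choice of the cost-relevant variable, including $\omega_0=\omega$.

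## 3. Near static reducibility

### 3.1. Assumptions and a supporting lemma

Each of the following assumptions is in force only where it is named.

- **(A1)** For every $\omega_0$, the function $c(\omega_0,\cdot)$ is continuous.
- **(A2)** Every $\mathbb U^i$ is convex.
- **(A3)** For every $i$ and $\omega_0$, the map $h\mapsto p^i(\cdot\mid\omega_0,h)$ is weakly continuous.

The hypotheses of [6, Theorem 3.5] imply (A1) and (A2).

Let $\xi^i\in\mathbb R^{k_i}$ be standard Gaussian vectors, independent of each other and of $\omega$, and set $q_m^i=\xi^i/\sqrt m$. Define $J_m^*$ as the optimal cost when DM $i$ sees $z^i=y^i+q^i_m$ in place of $y^i$.

**Theorem 3.1** (Lusin; see [3, Theorem 7.5.2]). *Let $\mu$ be a Borel probability measure on $\mathbb R^k$, and let $g$ be a Borel map from $\mathbb R^k$ to a separable metric space. For every $\alpha>0$ there is a closed set $K$ such that $\mu(K)>1-\alpha$ and $g|_K$ is continuous.*

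**Lemma 3.2.** *For every $\epsilon>0$ there are policies $\gamma,\hat\gamma$ and closed sets $K_i\subset\mathbb R^{k_i}$ with the following properties. Let $(\bar y^i,\bar u^i)_{i\le N}$ be the trajectory generated by $\gamma$, and let $G=\{\omega:\bar y^i\in K_i\text{ for all }i\}$. Then*

$$E\big[c(\omega_0,\bar{\mathbf u})1_G+M1_{G^c}\big]<J^*+\epsilon, \tag{3.1}$$

$$\hat\gamma^i(z_m)\to\gamma^i(y)\quad\text{whenever } z_m\to y\in K_i. \tag{3.2}$$

*Proof.* Choose $\gamma$ with $J(\gamma)<J^*+\epsilon/2$. Apply Theorem 3.1 to $\gamma^i$ and the law of $\bar y^i$. This gives a nonempty closed $K_i$ with $\gamma^i|_{K_i}$ continuous and $P(\bar y^i\notin K_i)<\epsilon/(2MN)$. A union bound yields (3.1).

Fix a dense sequence in $K_i$. For $z\notin K_i$, let $\pi_i(z)$ be its first term at distance less than $2\operatorname{dist}(z,K_i)$ from $z$. For $z\in K_i$, let $\pi_i(z)=z$. Then $\pi_i:\mathbb R^{k_i}\to K_i$ is Borel, and $|\pi_i(z)-y|\le3|z-y|$ for all $y\in K_i$. So $\hat\gamma^i=\gamma^i\circ\pi_i$ satisfies (3.2). ∎

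Choosing almost nearest points is a device from the proof of Dugundji's extension theorem [4]. We need continuity only at points of $K_i$, so we can omit the averaging in that proof, and with it convexity.

### 3.2. Noise alone suffices for weakly continuous kernels

The main theorem does not depend on this subsection. The induction below is a one-sided form of the continuous convergence argument in [6]; see also [11].

**Theorem 3.3.** *Under (A1) and (A3), $J_m^*\to J^*$.*

*Proof.* A policy using $y^i+q_m^i$ is a randomized policy for the original problem, so $J_m^*\ge J^*$ by (2.1).

For the upper bound, take the objects of Lemma 3.2. Fix $\omega_0$ and suppress it from the notation. On complete histories put $V_m=W=c(\omega_0,\mathbf u)$. For a history $h$ preceding DM $i$, let $Y\sim p^i(\cdot\mid\omega_0,h)$ be independent of $\xi^i$, and define

$$
\begin{aligned}
V_m(h)&=E\big[V_m\big(h,Y,\hat\gamma^i(Y+q_m^i)\big)\big],\\
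W(h)&=E\big[W\big(h,Y,\gamma^i(Y)\big)1_{\{Y\in K_i\}}+M1_{\{Y\notin K_i\}}\big].
\end{aligned}
$$

We show by backward induction that

$$h_m\to h\quad\Longrightarrow\quad\limsup_m V_m(h_m)\le W(h).$$

For complete histories this is (A1). For the inductive step we use Skorokhod's theorem [3, Theorem 11.7.2]: weakly convergent laws on $\mathbb R^k$ are the laws of almost surely convergent random vectors. By (A3), we may therefore take $Y_m\sim p^i(\cdot\mid\omega_0,h_m)$ with $Y_m\to Y$ almost surely, all independent of $\xi^i$. On $\{Y\in K_i\}$, (3.2) gives

$$\big(h_m,Y_m,\hat\gamma^i(Y_m+q_m^i)\big)\to\big(h,Y,\gamma^i(Y)\big),$$

so the induction hypothesis applies there. On the complement we use $V_m\le M$. The reverse Fatou lemma completes the step.

At the empty history, the mean of $V_m$ over $\omega_0$ is the cost of $\hat\gamma$ in the noisy problem, and the mean of $W$ is the left side of (3.1). The reverse Fatou lemma now gives $\limsup_mJ_m^*<J^*+\epsilon$. ∎

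**Remark 3.1.** In our definition of $J_m^*$, noise reaches later DMs only through actions. In [6], $z^j$ also replaces $y^j$ as an argument of the later kernels. Our upper bound holds under that convention too: record $Y+q_m^i$ in place of $Y$ in the history defining $V_m$.

The lower bound can then fail. Let $\omega_0=s$ be a fair sign, $y^1=0$, $y^2=s|y^1|^{1/2}$, and $c=(u^2-s)^2$, with actions in $[-1,1]$. Then (A1)–(A3) hold and $J^*=1$. But $s|q_m^1|^{1/2}+q_m^2$ has sign $s$ with probability tending to one, so the perturbed optimal cost tends to $0$.

### 3.3. Noise alone fails for measurable kernels

Let $\omega=\omega_0=(x,s)$, where $x$ is uniform on $[0,1]$ and $s\in\{-1,1\}$ is an independent fair sign. Take $\mathbb U^1=\mathbb U^2=[-1,1]$ and

$$y^1=x,\qquad y^2=\big(x,\;u^1,\;s\,1_{\{u^1=x\}}\big),\qquad c=(u^1-x)^2+(u^2-s)^2. \tag{3.3}$$

The cost is bounded and continuous, the action spaces are compact and convex, and there is perfect recall. The second kernel depends only on $(\omega_0,u^1)$, so the two conventions of Remark 3.1 agree.

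**Proposition 3.4.** *In (3.3), $J^*=0$, whereas $J_m^*\ge1$ for every $m$.*

*More generally, take any policy in any static reducible problem with the same law of $\omega_0$, action spaces and cost. If a randomized policy for (3.3) produces the same law of $(\omega_0,\mathbf u)$, then the expected cost is at least $1$.*

*Proof.* The action $u^1=x$ reveals $s$ to DM 2, so $J^*=0$.

In a static reducible problem, any deterministic $\gamma^1$ satisfies

$$P(u^1=x)=\int Q_1(dy)\int 1_{\{x=\gamma^1(y)\}}\,f_1(y,\omega_0)\,P(d\omega_0)=0,$$

because $x$ has no atoms. Conditioning on the seed extends this to randomized policies.

Now consider a randomized policy for (3.3) with $P(u^1=x)=0$. Almost surely $y^2=(x,u^1,0)$, so $u^2$ is a function of $x$ and the seeds. Thus $u^2$ is independent of $s$, and

$$E[(u^2-s)^2]=E[(u^2)^2]+1\ge1.$$

This proves the general assertion. It covers every static reducible garbling of the measurements, since each DM can simulate its own garbling. In particular, $J_m^*\ge1$. ∎

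The gap in [6] is in Step 2 of the proof of its Theorem 3.5. The Lusin sets for the kernels are chosen to have large probability under the noiseless law of the history. The same bound is then used under the noisy laws. In (3.3), the set $\{u^1=x\}$ is a valid choice, yet it has probability zero under every noisy law.

### 3.4. Near static reducibility for measurable kernels

The example shows that a channel can be sensitive to arbitrarily small errors in an action. We therefore let the perturbation correct such errors.

A *$\delta$-adjustment* is a family of Borel maps $a^i:\mathbb R^{k_i}\times\mathbb U^i\to\mathbb U^i$ with $|a^i(y,v)-v|<\delta$ for all $y,v$. Under a policy $\beta$, the perturbed system is

$$y^i=\eta^i(\omega,u^1,\dots,u^{i-1}),\qquad z^i=y^i+q^i_m,\qquad v^i=\beta^i(z^i),\qquad u^i=a^i(y^i,v^i). \tag{3.4}$$

DM $i$ sees only $z^i$ and chooses $v^i\in\mathbb U^i$. The map $a^i$ is a fixed part of the system. We associate two problems with (3.4).

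- In **problem $\mathcal A_m$**, the cost is $c(\omega_0,\mathbf u)$. This is the original system with slightly perturbed sensors and actuators.
- In **problem $\mathcal B_{m,t}$**, where $t\in[0,1]$, the cost is $c(\omega_0,\mathbf v)$. One independent, unobserved coin switches the adjustment on with probability $t$; otherwise $u^i=v^i$ for all $i$. Here $\mathbf u$ is internal to the measurement channels. Thus $\mathcal B_{m,t}$ has the original law of $\omega_0$, action spaces and cost function, and *only the channels are changed*.

**Theorem 3.5.** *Consider any problem of Section 2, with bounded Borel cost, and let $\epsilon,\delta>0$. There is a $\delta$-adjustment such that the following hold for all sufficiently large $m$.*

*(i) Problem $\mathcal A_m$ is static reducible, with $\omega$ as its cost-relevant variable, and its optimal cost lies in $[J^*,J^*+\epsilon]$. For each of its policies, a randomized policy of the original problem produces the same $\mathbf u$ and the same cost.*

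*(ii) If (A1) holds, then for some $t\in[0,1]$ problem $\mathcal B_{m,t}$ is static reducible and its optimal cost lies in $[J^*,J^*+\epsilon]$.*

Part (ii) is the near static reducibility stated in [6, Theorem 3.5], and part (i) supplies realizability. By Proposition 3.4, exact realizability cannot in general be demanded of the decisions $\mathbf v$ in part (ii).

**Plan of the proof.** The adjustment rounds a decision to the action of a near-optimal policy whenever the two are close. An original DM can simulate this, which gives the lower bound. The rounding removes each error before it reaches the next channel, which gives the upper bound.

*Proof.* Take $\gamma,\hat\gamma,K_i$ and $G$ from Lemma 3.2, and set

$$a^i(y,v)=\begin{cases}\gamma^i(y)&\text{if }|v-\gamma^i(y)|<\delta,\\ v&\text{otherwise.}\end{cases}$$

**Step 1: reducibility and realizability.** By recursion in (3.4), $y^i$ is a Borel function of $(\omega,v^1,\dots,v^{i-1})$, and $\mathbf u$ is a Borel function of $(\omega,\mathbf v)$. For $\mathcal B_{m,t}$ we include the coin in $\omega$. Both problems are therefore intrinsic models with additive Gaussian measurement noise, and they are static reducible by (2.3).

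A policy $\beta$ for $\mathcal A_m$ is reproduced in the original problem by the randomized policy

$$u^i=a^i\big(y^i,\beta^i(y^i+q_m^i)\big).$$

By (2.1), its cost is at least $J^*$.

**Step 2: the trajectories coincide.** Run (3.4) with $\beta=\hat\gamma$, and mark the resulting variables with a subscript $m$. Fix $\omega\in G$ and any values of $\xi^1,\dots,\xi^N$. We claim that for each $i$,

$$v^i_m\to\bar u^i,\qquad\text{and}\qquad u_m^i=\bar u^i\ \text{ for all large }m. \tag{3.5}$$

Suppose this holds for all indices below $i$. For large $m$, the map $\eta^i$ then receives the same arguments as under $\gamma$, so $y_m^i=\bar y^i\in K_i$. Hence $z_m^i\to\bar y^i$, and (3.2) gives $v_m^i\to\gamma^i(\bar y^i)=\bar u^i$. Once $|v_m^i-\bar u^i|<\delta$, the adjustment returns $u_m^i=\bar u^i$. This proves (3.5).

The reverse Fatou lemma and (3.1) now give

$$\limsup_mE[c(\omega_0,\mathbf u_m)]\le E\big[c(\omega_0,\bar{\mathbf u})1_G+M1_{G^c}\big]<J^*+\epsilon. \tag{3.6}$$

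Together with Step 1, this proves (i).

**Step 3: changing only the channels.** Under (A1), the convergence in (3.5) gives (3.6) with $\mathbf v_m$ in place of $\mathbf u_m$. Fix a large $m$ and let $F(t)$ be the optimal cost of $\mathcal B_{m,t}$. Then $F(1)<J^*+\epsilon$, while $F(0)=J_m^*\ge J^*$ by (2.1).

The cost of each policy is an affine function of $t$ with values in $[0,M]$. So the infimum $F$ is $M$-Lipschitz. If $F(1)\ge J^*$, take $t=1$. Otherwise the intermediate value theorem gives a $t$ with $F(t)=J^*$. This proves (ii). ∎

**Remark 3.2.** If the action spaces are finite and $\delta$ is small, every $\delta$-adjustment satisfies $a^i(y,v)=v$. Part (i) then proves (1.1) for all measurable kernels and bounded Borel costs.

The adjustment above is built from a near-optimal policy. For convex action spaces, a coding argument removes this dependence from part (i). It lets a decision name a function, as in Witsenhausen's standard form [12].

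**Proposition 3.6.** *Assume (A2) and let $\delta>0$. There is a $\delta$-adjustment, depending only on $\delta$ and the measurement and action spaces, under which the optimal cost of $\mathcal A_m$ tends to $J^*$ for every problem on these spaces with bounded Borel cost.*

*Proof.* We treat each DM separately and drop the index $i$. A one-point action space needs no adjustment. Otherwise, partition $\mathbb U$ into the Voronoi cells of a maximal $\delta/3$-separated subset, breaking ties by an enumeration. These countably many Borel cells have diameter less than $\delta$. By convexity each contains a segment, so each is uncountable. Let $\ell(v)\in\mathbb N$ be the index of the cell containing $v$.

Any two uncountable standard Borel spaces are Borel isomorphic [8, Theorem 15.6]. So there is a Borel map $v\mapsto g_v$ taking each cell bijectively onto the Polish space $C(\mathbb R^k,\mathbb R^n)$. Put $a(y,v)=g_v(y)$ if this point lies in the cell of $v$, and $a(y,v)=v$ otherwise.

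Given a problem and $\epsilon>0$, carry out the proof of Lemma 3.2 with Lusin's theorem applied to the pair $(\gamma,\ell\circ\gamma)$. By Tietze's theorem [9, Theorem 35.1], a continuous real function on a closed subset of $\mathbb R^k$ extends continuously to $\mathbb R^k$. Hence $\gamma|_K$ extends to some $g\in C(\mathbb R^k,\mathbb R^n)$. Let $\beta(z)$ be the point $v$ in the cell of $\hat\gamma(z)$ with $g_v=g$. This is Borel, being a function of $\ell(\hat\gamma(z))$.

If $z_m\to y\in K$, then eventually $\ell(\hat\gamma(z_m))=\ell(\gamma(y))$, and so $a(y,\beta(z_m))=g(y)=\gamma(y)$. The induction of Step 2 therefore gives $\mathbf u_m=\bar{\mathbf u}$ eventually on $G$, and (3.6) follows. Step 1 is unchanged, and $\epsilon$ is arbitrary. ∎

## 4. Discussion and conclusion

A problem of Section 2 whose bounded cost is continuous in the actions can be made static reducible by a small change of its channels, with a small change in optimal cost. The proof rests on one approximation of a policy and the pathwise induction (3.5).

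Measurement noise alone suffices when the kernels are also weakly continuous, or when the action spaces are finite. In general it does not, because absolute continuity prevents a DM from matching an atomless variable exactly, and a measurable kernel can reward an exact match.

Theorem 3.5 is an existence statement and gives no rate in $m$. Its adjustments use the noiseless measurement and are generally discontinuous. Results that require the reduced cost to be continuous in the actions, such as those in [10, 15], therefore need that hypothesis checked separately.
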